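\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\SNR}{{\sf SNR}}
\newcommand{\av}{{\bf a}}
\newcommand{\dv}{{\bf d}}
\newcommand{\hv}{{\bf h}}
\newcommand{\rv}{{\bf r}}
\newcommand{\sv}{{\bf s}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\xv}{{\bf x}}
\newcommand{\yv}{{\bf y}}
\newcommand{\zv}{{\bf z}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Bm}{{\bf B}}
\newcommand{\Hm}{{\bf H}}
\newcommand{\Id}{{\bf I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}

\title{The Reliability Function of Unsourced Random Access\\ and SPARCs That Attain It}
\author{Claude}
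\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unsourced random access (U-RA), $K$ users transmit codewords from one codebook of size $M$
and the receiver returns a list of at most $K$ messages. Fengler, Jung and Caire showed, subject
to a decoupling conjecture, that sparse regression codes (SPARCs) with an optimal inner decoder
have vanishing per-user error probability on the AWGN channel at all sum-rates below capacity.
We determine how fast this probability can vanish. When $K$ and $M/K$ grow jointly, we find the
best error exponent over all codes, at every sum-rate below capacity. The exponent is an
explicit function of the energy per bit and of the growth of $M$ relative to $K$. It equals
the exponent available with unlimited bandwidth and does not tend to zero as the sum-rate
approaches capacity. Where the expected number of lost messages grows like a power of $K$, we
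find the optimal error probability itself up to a factor $1+o(1)$. The optimum is attained by
a SPARC with a single section. If $M$ is polynomial in $K$, it is attained with a
polynomial-time decoder. The proofs use no conjecture.
\end{abstract}

\section{Introduction}
\label{sec:intro}
An access point that serves a large population of sensors hears, in any one frame, short
packets from a small and unpredictable part of that population. Scheduling these transmissions
can cost more than the packets themselves. The unsourced random access (U-RA) model of
Polyanskiy \cite{Pol2017} dispenses with scheduling and with user identities. The $K$ active
users share a codebook of $M$ messages, and a code is judged by the probability $P_e$ that
the message of a given user is absent from the receiver's list. See \cite{And2025} for a survey.

Fengler, Jung and Caire \cite{Fen2021} concatenated a sparse regression code (SPARC)
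\cite{Jos2012} with the tree code of \cite{Ama2020}. Their main result
\cite[Corollary~2]{Fen2021} says that $P_e\to0$ whenever the sum-rate is below
$\frac12\log(1+K\,\SNR)$, provided that the inner decoder is the symbol-wise MAP estimator and
that a conjectured decoupling property holds. For approximate message passing (AMP) they obtain
a smaller threshold. Their analysis lets the number of SPARC sections tend to infinity before
the number of users, and it gives no rate of decay for $P_e$. Here we ask for the smallest $P_e$
that any code can have below capacity, and for a decoder that reaches it.

For a single user with unlimited bandwidth the answer is classical: orthogonal signals have the
best exponent \cite{Gal1968,Wyn1967}. Random coding exponents for a fixed number of users are
given in \cite{Gal1985}. For many users with individual codebooks and a fixed payload, the bounds
of \cite{Zad2019} show that interference can be cancelled almost perfectly at low user density.
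These bounds were improved in \cite{Hsi2022,Kow2022} by spatial coupling with AMP decoding,
and the bound of \cite{Kow2022} involves a detection trade-off similar to \eqref{eq:tau} below.
Coupling as a way to reach the sum capacity also appears in \cite{Tru2019}. In sparse regression,
the threshold for approximate recovery with a Gaussian matrix was found in \cite{Ree2019} for
sufficiently sparse signals. The optimal Hamming risk for orthogonal columns was found in
\cite{But2018}, and \cite{Nda2020} treats Gaussian matrices with a number of rows that is optimal
in order. These results concern particular ensembles. For arbitrary U-RA codes, the usual converse
bounds are Fano's inequality, which says nothing below capacity, and the single-user bound of
\cite{Pol2011} with a list of size $K$. To our knowledge the optimal exponent has not been
determined before.

Write $k=\ln(M/K)$, let $\En$ be the codeword energy divided by $kN_0$, and let $\kappa$ be the
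limit of $(\ln K)/k$. With $\omega=\min\{\kappa,1\}$, define for $\En>1$
\begin{equation}
F=F(\En,\kappa)=
\begin{cases}
\dfrac{(\En-1)^2}{4\En}, & \text{if }\sqrt{\En}\le\sqrt{\omega}+\sqrt{1+\omega},\\[8pt]
\dfrac{\En}{2}-1-\kappa, & \text{if }\kappa<1\text{ and }\En>4(1+\kappa),\\[8pt]
\bigl(\sqrt{\En}-\sqrt{1+\omega}\bigr)^2, & \text{otherwise.}
\end{cases}
\label{eq:F}
\end{equation}
This paper makes the following contributions, which are collected in Theorem~\ref{thm:main}.
\begin{itemize}
\item We show that the smallest per-user error probability is $e^{-(F+o(1))k}$ at every
sum-rate below capacity. The only excluded parameters are $\kappa=1$, $\En>8$, where $F$ jumps
and the exponent is not a function of $(\En,\kappa)$.
\item The converse holds for every codebook, decoder and blocklength. For every $\kappa>0$ it is
strictly stronger than the single-user list bound, whose exponent is $(\sqrt{\En}-1)^2$.
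\item For $F<\kappa$ we find the smallest error probability up to a factor $1+o(1)$.
\item For $\kappa>0$, that is, for messages of $O(\log K)$ bits, we attain these limits with a
spatially coupled one-section SPARC whose decoding time is linear in the size of the coding matrix.
\end{itemize}
Several of our tools are borrowed. The first decoding stage combines the coupled matrices of
\cite{Hsi2022} with successive thresholding in the spirit of \cite{Jos2014}. The second stage
uses the sample splitting of \cite{Nda2020} in the cross-fitted form of \cite{Che2018}, so
that no energy is lost. The converse uses a chain-rule argument related to wringing
\cite{Ahl1982}, a multiscale truncation of the kind used for random energy models \cite{Kis2015},
and the straight-line argument of Shannon, Gallager and Berlekamp \cite{Sha1967}.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:coding} describes the code.
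Section~\ref{sec:inner} reduces the decoder's statistics to scalar Gaussian channels, and
Section~\ref{sec:decision} bounds the error of the resulting list. Section~\ref{sec:converse}
contains the converse. Section~\ref{sec:main} states the main theorem and compares it with
\cite{Fen2021}.

\section{Channel Model}
\label{sec:model}
Logarithms are natural and the noise has unit variance. A code consists of codewords
$\xv_1,\dots,\xv_M\in\RR^n$ with $\|\xv_i\|^2\le E=n\,\SNR$, and of a decoder $g$ that outputs at
most $K$ messages. The messages $W_1,\dots,W_K$ are independent and uniform on $[1:M]$, and
\begin{equation}
\yv=\sum_{j=1}^K\xv_{W_j}+\zv,\qquad \zv\sim\mathcal N(0,\Id),\qquad
P_e=\frac1K\sum_{j=1}^K\PP\bigl(W_j\notin g(\yv)\bigr).
\end{equation}
This is the model of \cite{Fen2021}; equality in the energy constraint can be enforced with one
more channel use. Let $P_e^*$ be the infimum of $P_e$ over all codes. We consider any sequence of
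parameters with $K\to\infty$, $k=\ln(M/K)\to\infty$ and
\begin{equation}
\frac{Kk}{n}\to S\in(0,\infty),\qquad \frac{E}{2k}\to\En\in(1,\infty),\qquad
\frac{\ln K}{k}\to\kappa\in[0,\infty].
\label{eq:scaling}
\end{equation}
Thus $S$ is the sum-rate of the unordered list of messages, and $K\,\SNR\to\rho:=2S\En$. We put
$C(\rho)=\frac12\ln(1+\rho)$. The restriction $\En>1$ is implied by $S<C(\rho)$.

Let $Q$ be the Gaussian tail function. Define $\tau^*$ and $\epsilon^*$ by
\begin{equation}
MQ(\tau^*)=K\epsilon^*+\frac{K^2}{2M},\qquad \epsilon^*=Q(\sqrt E-\tau^*).
\label{eq:tau}
\end{equation}
By monotonicity there is exactly one solution. At the threshold $\tau^*$, the false alarms of
an interference-free detector fill the places in the list that are left by missed and by repeated
messages. Every limit point $x$ of $(\tau^*)^2/(2k)$ lies in $[1,2]$ and satisfies
$x=1+\min\{(\sqrt\En-\sqrt x)_+^2,1\}$. Solving this equation shows that $\tau^*$ and
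$\sqrt E-\tau^*$ are both positive and of order $\sqrt k$, and that
\begin{equation}
\epsilon^*=e^{-(F(\En,\infty)+o(1))k},\qquad\text{where }F(\En,\infty)=F\text{ if }\kappa>1
\text{ or }F<\kappa .
\label{eq:epsexp}
\end{equation}
For $t$ of order $\sqrt k$ and $h=O(1/\sqrt k)$ we will use
\begin{equation}
Q(t+h)=(1+o(1))\,e^{-th}\,Q(t).
\label{eq:mills}
\end{equation}

A quantity is \emph{negligible} if it is $O(e^{-ak})$ for every constant $a$. An event holds
\emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.
The symbol $c_0$ denotes a positive constant that may change from line to line, and inequalities
are meant for all sufficiently late members of the sequence. Note that $e^{-c_0n}$ is negligible
and that $K=o(n)$.

Let $s_i$ be the number of users with message $i$. We measure collisions by
\[
R=K-|\{W_1,\dots,W_K\}|,\qquad \chi=\chi(\sv)=\sum_i s_i(s_i-1).
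\]
\begin{lemma}
\label{lem:coll}
(a) $\EE R\le K^2/(2M)$.
(b) W.o.p., $\chi\le\sqrt K$ if $\kappa=0$, and $\chi\le K/k^4$ if $\kappa>0$.
(c) One can couple $R$ with a sum $R'$ of independent Bernoulli variables such that
$R\ge\min\{R',K^2/M\}$ and $(1-o(1))K^2/(2M)\le\EE R'\le K^2/(2M)$. \hfill$\square$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coll}.
\end{proof}

\section{Coupled Coding}
\label{sec:coding}
The code has three integer parameters $T\ge2$, $\Lambda$ and $w$, which do not grow with $n$. Put
$\Gamma=\Lambda+w-1$. The channel uses are divided into $T$ \emph{folds}, and each fold into
$\Gamma$ \emph{blocks} of length $n_0=\lfloor n/(T\Gamma)\rfloor$. Leftover channel uses are
ignored. The messages are divided into $\Lambda$ \emph{classes} whose sizes differ by at most one.

The coding matrix $\Am$ has one column $\av_i$ for each message, and its entries are independent.
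If $i$ is in class $c$, the entries of $\av_i$ are $\mathcal N(0,1/(Twn_0))$ in blocks
$c,\dots,c+w-1$ of every fold and zero elsewhere. With $\gamma=K^{-1/4}$ and $E'=(1-\gamma)E$, the
codewords are $\xv_i=\sqrt{E'}\av_i$. Hence
\begin{equation}
\yv=\sqrt{E'}\Am\sv+\zv .
\end{equation}
This is a SPARC with one section, so it needs no outer code. By the chi-square tail bound, some
codeword violates the energy constraint with probability at most $Me^{-c_0n\gamma^2}$. This tends
to zero, because $n\gamma^2$ is of order $k\sqrt K$ and $\ln M=k+\ln K$. Therefore a bound on the
ensemble average of $P_e$ holds, up to a factor $1+o(1)$, for some admissible code.

Let $\Am_f$ and $\yv_f$ consist of the rows in fold $f$. The decoder works as follows.
\begin{enumerate}
\item For each $f$, compute a rough estimate $\hat\sv^f$ of $\sv$ from the folds other than $f$.
\item Compute
\begin{equation}
\rv=\sum_{f=1}^T\Bigl[\Am_f^\top\bigl(\yv_f-\sqrt{E'}\Am_f\hat\sv^f\bigr)
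+\frac{\sqrt{E'}}{T}\hat\sv^f\Bigr].
\label{eq:r}
\end{equation}
\item Output the indices of the $K$ largest entries of $\rv$.
\end{enumerate}

\section{Inner Channel}
\label{sec:inner}
In this section we show that each $r_i$ behaves like the output of a scalar Gaussian channel
without interference, even on exponentially rare events. The rate condition is needed only for the
rough estimates.

\begin{theorem}
\label{thm:rough}
Let $S<C(\rho)$. There are constants $T,\Lambda,w$, estimators $\hat\sv^f$ that depend only on
$(\Am_{f'},\yv_{f'})_{f'\ne f}$, and a sequence $\Delta\to0$ such that w.o.p.
\[
\|\hat\sv^f-\sv\|^2\le\Delta K\qquad\text{for all }f.
\]
If $\kappa>0$, then $\Delta=O(k^{-4})$ and the estimates can be computed with $O(nM)$ arithmetic
operations. \hfill$\square$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rough}.
\end{proof}

\begin{theorem}
\label{thm:decouple}
Let $S<C(\rho)$. Put $\eta=1/k$ if $\kappa>0$, and $\eta=\eta_0\sqrt k$ with any fixed $\eta_0>0$
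if $\kappa=0$. There are iid standard normal variables $G_1,\dots,G_M$, independent of the messages,
and an event $\mathcal H$ of overwhelming probability such that
\begin{equation}
\PP\bigl(\mathcal H,\ |r_i-\sqrt{E'}s_i-G_i|>\eta\ \big|\ W_1,\dots,W_K\bigr)
\label{eq:exceptional}
\end{equation}
is negligible, uniformly in $i$ and in the messages. \hfill$\square$
\end{theorem}
\begin{proof}
With $\dv^f=\sv-\hat\sv^f$, definition \eqref{eq:r} becomes
\begin{equation}
\rv=\sqrt{E'}\sv+\Am^\top\zv+\sqrt{E'}\sum_f\bigl(\Am_f^\top\Am_f-\Id/T\bigr)\dv^f .
\label{eq:rsplit}
\end{equation}
Let $\sigma_i^2$ be the mean square of $\zv$ over the blocks occupied by $\av_i$, and put
$G_i=\langle\av_i,\zv\rangle/\sigma_i$. Given $\zv$ and the messages, the $G_i$ are iid standard
normal. Let $\mathcal H$ be the event that $\|\dv^f\|^2\le\Delta K$ for all $f$ and
$|\sigma_i-1|\le\gamma$ for all $i$. The $\sigma_i$ take at most $\Lambda$ values, so
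$\mathcal H$ holds w.o.p. On $\mathcal H$ we have
$|\langle\av_i,\zv\rangle-G_i|\le\gamma|G_i|$. This exceeds $\eta/2$ with probability at most
$2e^{-\eta^2\sqrt K/8}$, which is negligible for both choices of $\eta$.

Now condition on the messages and on $\dv^f$, with $\|\dv^f\|^2\le\Delta K$. Both are independent
of $\Am_f$. The $i$-th entry of $(\Am_f^\top\Am_f-\Id/T)\dv^f$ is a sum of $wn_0$ independent
terms, one for each row. Each term is a centred product of two Gaussian variables with variances
$O(1/n)$ and $O(\Delta K/n)$, so its sub-exponential norm is $O(\sqrt{\Delta K}/n)$. By Bernstein's
inequality \cite[Lemma~2.7.7, Theorem~2.8.1]{Ver2018}, the modulus of the sum exceeds
$t\sqrt{\Delta K}$ with probability at most $2e^{-c_0n\min\{t,t^2\}}$. Take
$t=\eta/(2T\sqrt{E\Delta K})$. Then $nt^2$ is of order $\eta^2/\Delta$ and $nt$ is of order
$\eta\sqrt{kK/\Delta}$. Both grow faster than $k$. A union bound over the folds shows that the last
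term of \eqref{eq:rsplit} contributes at most $\eta/2$ to $r_i$, outside an event of negligible
probability.
\end{proof}

\section{Hard Decision}
\label{sec:decision}
We now bound the error probability of the list formed by the $K$ largest entries of $\rv$.

\begin{theorem}
\label{thm:ach}
Let $S<C(\rho)$. The ensemble average of $P_e$ satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\kappa>1$ or $F<\kappa$, then $P_e\le(1+o(1))\epsilon^*$.
\item[(b)] If $\kappa<\infty$, then for every $\lambda\in[0,1]$,
\[
P_e\le\exp\Bigl(-\Bigl[\frac{\lambda\En}{1+\lambda}-\lambda(1+\kappa)-o(1)\Bigr]k\Bigr).
\]
\end{enumerate}
\hfill$\square$
\end{theorem}
\begin{proof}
Call $i$ \emph{exceptional} if $|r_i-\sqrt{E'}s_i-G_i|>\eta$.

(a) Here $\kappa>0$, so $\eta=1/k$ and $\sqrt E-\sqrt{E'}=o(1/\sqrt k)$. By \eqref{eq:tau} and
\eqref{eq:epsexp}, $\Theta:=MQ(\tau^*)\ge e^{c_0k}$. Fix $b>0$ and put $\tau=\tau^*+b/\sqrt k$.
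Let $N_0$ be the number of exceptional indices, and let
\[
N_1=|\{i:G_i\ge\tau-\eta\}|,\qquad N_2=|\{i:s_i=1,\ G_i<\tau^*-\sqrt E\}| .
\]
There are $K-R$ distinct transmitted messages. Those counted by $N_2$ have $r_i<\tau$ unless they
are exceptional. Hence
\begin{equation}
|\{i:r_i\ge\tau\}|\le N_0+N_1+K-R-N_2 .
\label{eq:count}
\end{equation}
By Theorem~\ref{thm:decouple} and Markov's inequality, $N_0\le Ke^{-2k}=o(\Theta)$ w.o.p.
By \eqref{eq:mills} and $\tau^*\ge(\sqrt2-o(1))\sqrt k$, the binomial variable $N_1$ has mean at
most $e^{-b}\Theta$. At least $K-\chi$ indices have $s_i=1$. Thus, given messages that satisfy
Lemma~\ref{lem:coll}(b), $N_2$ is binomial with mean $(1-o(1))K\epsilon^*$.

Each of $N_1$, $N_2$ and $R'$ has mean at most $\Theta$. By the Chernoff bound, each is w.o.p.
within $\Theta^{2/3}$ of its mean. Therefore $R+N_2\ge(1-o(1))\Theta$, and the right side of
\eqref{eq:count} is at most $K-(1-e^{-b}-o(1))\Theta<K$ w.o.p.

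On this event the list contains every $i$ with $r_i\ge\tau$. Since $s_{W_1}\ge1$, and since
$W_1$ is exceptional with negligible probability,
\[
P_e\le Q(\sqrt{E'}-\eta-\tau)+\text{negligible}\le(1+o(1))\,e^{b\sqrt{2\En}}\,\epsilon^* .
\]
The decoder does not depend on $b$, so we may let $b\to0$.

(b) Now $M=e^{O(k)}$, so w.o.p. no index is exceptional. If $W_1$ is missed, the list contains an
index $i$ that was not sent and has $r_i\ge r_{W_1}$. Then $G_i\ge a+G_{W_1}$ with
$a=\sqrt{E'}-2\eta$. Using $\min\{1,x\}\le x^\lambda$, the probability of this event is at most
\[
Q(a)+M^\lambda\,\EE e^{-\lambda(a+G_1)^2/2}
\le Q(a)+M^\lambda\exp\Bigl(-\frac{\lambda}{1+\lambda}\frac{a^2}{2}\Bigr).
\]
Since $\ln M=(1+\kappa+o(1))k$, the claim follows, after letting $\eta_0\to0$ if $\kappa=0$.
\end{proof}

\section{Converse Bounds}
\label{sec:converse}
In this section the code is arbitrary and no assumption is made on $n$. Consider any randomized
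test between $\zv$ and $\xv+\zv$, with missed detection probability $\mu$ and false alarm
probability $\phi$. The Neyman--Pearson lemma gives
\begin{equation}
\mu\ge Q\bigl(\|\xv\|-Q^{-1}(\phi)\bigr),
\label{eq:np}
\end{equation}
and the right side is convex and decreasing in $\phi$.

We would like to apply \eqref{eq:np} to each message, after revealing the counts of all other
messages. This fails because the counts add up to $K$. The next lemma overcomes the difficulty by
treating the total count as side information of small entropy. A low-dimensional part of $\yv$ can
be treated in the same way.

\begin{lemma}
\label{lem:tests}
Let $\Pi$ be an orthogonal projection whose kernel has dimension at most $d$, and put
$D=2(d+1)\ln(KE)$. For every code there are $\mu_i,\phi_i\in[0,1]$ with
$\mu_i\ge Q(\|\Pi\xv_i\|-Q^{-1}(\phi_i))$ for all $i$, whose averages over $i\in[1:M]$ satisfy
\begin{equation}
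\bar\mu\le\frac{1+o(1)}{K}\Bigl(\sqrt{KP_e}+\sqrt D\Bigr)^2,\qquad
\bar\phi\le\frac{1+o(1)}{M}\Bigl(\sqrt{KP_e+\tfrac{K^2}{2M}}+\sqrt D\Bigr)^2 .
\label{eq:tests}
\end{equation}
The $o(1)$ terms depend only on $K$ and $M$. \hfill$\square$
\end{lemma}
\begin{proof}
In this proof only, let the $s_i$ be independent Poisson variables with mean $(K-K^{2/3})/M$. Put
$N=\sum_is_i$ and $\yv=\sum_is_i\xv_i+\zv$. Let $\Omega=(W'_1,\dots,W'_K)$ be independent uniform
messages, independent of everything else. Define
\[
\Lc=g\Bigl(\yv+\sum_{j=1}^{K-N}\xv_{W'_j}\Bigr)\ \text{ if }N\le K,\qquad
\Lc=\emptyset\ \text{ if }N>K .
\]
Given any value $N\le K$, the decoder sees $K$ independent uniform messages, as it does in the
original model. The number of listed messages that nobody sent is at most the number of missed
users plus the number of repetitions. Also $\EE[N;N>K]\le1$ for large $K$. Consider the events
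\[
\mathcal M_i=\{s_i=1,\ i\notin\Omega,\ i\notin\Lc\},\qquad
\mathcal F_i=\{s_i=0,\ i\notin\Omega,\ i\in\Lc\}.
\]
With Lemma~\ref{lem:coll}(a) we get
\begin{equation}
\sum_i\PP(\mathcal M_i)\le KP_e+1,\qquad \sum_i\PP(\mathcal F_i)\le KP_e+\frac{K^2}{2M}.
\label{eq:mf}
\end{equation}

The list is a function of $\Pi\yv$, $\Omega$ and $V=(N,\yv-\Pi\yv)$. The covariance of $\yv$ is at
most $(1+KE)\Id$, and $\zv-\Pi\zv$ is independent of $(\sv,\Pi\yv)$. The maximum entropy
properties of the geometric and the Gaussian distribution give
\[
D_0:=\sum_iI(s_i;V\mid\Pi\yv,s_1,\dots,s_{i-1})=I(\sv;V\mid\Pi\yv)
\le1+\ln(K+1)+\frac d2\ln(1+KE).
\]
In particular $1+\sqrt{D_0}\le\sqrt D$ for large $K$.

Let $\PP_i$ be the law of $(s_1,\dots,s_i,\Pi\yv,V,\Omega)$ obtained by drawing $V$ afresh from its
conditional distribution given $(\Pi\yv,s_1,\dots,s_{i-1})$. The divergence of the true law from
$\PP_i$ is the $i$-th term of $D_0$. For any event $\mathcal A$, the quantity
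$(\sqrt{\PP(\mathcal A)}-\sqrt{\PP_i(\mathcal A)})^2$ is at most the squared Hellinger distance,
and hence at most this divergence. The triangle inequality in $\RR^M$ therefore gives
\begin{equation}
\Bigl(\sum_i\PP_i(\mathcal M_i)\Bigr)^{1/2}\le\Bigl(\sum_i\PP(\mathcal M_i)\Bigr)^{1/2}+\sqrt{D_0},
\label{eq:hell}
\end{equation}
and the same holds for the $\mathcal F_i$. Set
\[
\mu_i=\PP_i(i\notin\Lc\mid s_i=1,\ i\notin\Omega),\qquad
\phi_i=\PP_i(i\in\Lc\mid s_i=0,\ i\notin\Omega).
\]
Under $\PP_i$, given $i\notin\Omega$, the list can be simulated from $s_i\Pi\xv_i+\zv$ without
knowledge of $s_i$: draw the other counts, form $\Pi\yv$, and then draw $V$ and $\Omega$. So
\eqref{eq:np} applies to $(\mu_i,\phi_i)$ with $\xv=\Pi\xv_i$. The two conditioning events have
probabilities $(1+o(1))K/M$ and $1-o(1)$. Now \eqref{eq:tests} follows from \eqref{eq:mf} and
\eqref{eq:hell}.
\end{proof}

\subsection{Many lost messages}
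\begin{theorem}
\label{thm:conv1}
If $F<\kappa$, every sequence of codes satisfies $P_e\ge(1-o(1))\epsilon^*$. \hfill$\square$
\end{theorem}
\begin{proof}
Suppose that $P_e\le(1-b)\epsilon^*$ along a subsequence, for some $b\in(0,1)$. Apply
Lemma~\ref{lem:tests} with $\Pi=\Id$ and $d=0$. By \eqref{eq:epsexp}, $K\epsilon^*\ge K^{c_0}$, so
$D=o(K\epsilon^*)$. Hence $\bar\mu\le(1-b+o(1))\epsilon^*$ and $\bar\phi\le(1+o(1))Q(\tau^*)$.
By \eqref{eq:mills}, the second bound gives $Q^{-1}(\bar\phi)\ge\tau^*-o(1/\sqrt k)$. Convexity and
\eqref{eq:mills} then give
\[
\bar\mu\ge Q\bigl(\sqrt E-Q^{-1}(\bar\phi)\bigr)\ge(1-o(1))\epsilon^*,
\]
which contradicts the first bound.
\end{proof}

\subsection{Rare losses}
If $F\ge\kappa$, the term $D$ in \eqref{eq:tests} can exceed $KP_e$, and the preceding proof fails.
A single-user bound shows that each user provokes a loss somewhere in the list with probability
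about $e^{-Fk}$. These $K$ events could, however, overlap heavily and cost only one message in total,
so a factor $K$ is at stake. We exclude such an overlap by showing that a good code cannot
concentrate its energy in a small subspace.

\begin{theorem}
\label{thm:conv2}
If $F\ge\kappa$, every sequence of codes satisfies $P_e\ge e^{-(F+o(1))k}$. \hfill$\square$
\end{theorem}
\begin{proof}
Here $\kappa<\infty$. We may assume that $KP_e\le1$, since otherwise there is nothing to prove.
By adding a coordinate that the decoder ignores, we may also assume that $\|\xv_i\|^2=E$ for all
$i$. Put $\xi=1+\omega$ and fix $\delta\in(0,\frac12)$. Constants in this proof may depend on
$\delta$. There are two cases, and in each we choose a parameter $\beta\in(0,1)$:
\begin{align*}
\text{Case A:}\quad&F=(\sqrt\En-\sqrt\xi)^2, &\beta&=1-\sqrt{(\xi-\delta)/\En};\\
\text{Case B:}\quad&\kappa<1,\ \En>4\xi,\ F=\En/2-\xi, &\beta&=1/2 .
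\end{align*}
In case A we have $\sqrt\En\ge\sqrt\kappa+\sqrt\xi$, and in case B we have $\xi>\kappa$. So in both
cases
\begin{equation}
\beta\ge\frac{\sqrt\kappa}{\sqrt\kappa+\sqrt\xi}.
\label{eq:beta}
\end{equation}

\emph{Step 1: energy outside the leading eigenspaces.}
Let $\Sigma=\frac1M\sum_i\xv_i\xv_i^\top$ and $l_0=\lfloor\kappa/\delta\rfloor+1$. For
$0\le l<l_0$, let $\Pi_l$ project onto the orthogonal complement of the
$\lceil e^{l\delta k}\rceil-1$ leading vectors of a fixed eigenbasis of $\Sigma$, with $\Pi_l=0$ if
these exhaust the space. Put $\Pi_{l_0}=0$. Then $\Pi_0=\Id$, and since $\Sigma$ has trace $E$,
\begin{equation}
\|\Pi_l\Sigma\Pi_l\|\le Ee^{-l\delta k}.
\label{eq:op}
\end{equation}
We claim that all but $o(M)$ messages satisfy
\begin{equation}
\frac{\beta^2}{2}\|\Pi_l\xv_i\|^2\ge\bigl(\kappa-(l+1)\delta\bigr)k
\qquad\text{for all }0\le l\le l_0 .
\label{eq:regular}
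\end{equation}
Only indices $l$ with $u:=\kappa-l\delta>\delta$ need an argument. For these,
Lemma~\ref{lem:tests} with $\Pi_l$ and $D=e^{l\delta k+o(k)}$ gives
\[
\bar\mu\le e^{-uk+o(k)},\qquad\bar\phi\le e^{-(1+\min\{u,1\})k+o(k)} .
\]
All but $2M/k$ messages have $\mu_i\le k\bar\mu$ and $\phi_i\le k\bar\phi$. For them,
\[
\frac{\|\Pi_l\xv_i\|}{\sqrt{2k}}\ge\sqrt u+\sqrt{1+\min\{u,1\}}-o(1)
\ge\sqrt u\Bigl(1+\sqrt{\xi/\kappa}\Bigr)-o(1)\ge\frac{\sqrt u}{\beta}-o(1).
\]
The middle inequality holds because $(1+\min\{u,1\})/u$ decreases in $u$ and $u\le\kappa$. The
last one is \eqref{eq:beta}. This proves the claim.

\emph{Step 2: splitting the channel.}
We choose a matrix $0\preceq\Hm\preceq\Id$ that commutes with all $\Pi_l$, and a set $\Gc$ of at
least $c_0M$ messages that satisfy \eqref{eq:regular}. Put $\uv_i=\Hm^{1/2}\xv_i$ and
$\vv_i=(\Id-\Hm)^{1/2}\xv_i$.

In case A, take $\Hm=\Id$ and let $\Gc$ contain all messages satisfying \eqref{eq:regular}.
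In case B, consider the matrices $\Pi_{l+1}+t(\Pi_l-\Pi_{l+1})$ with $0\le l<l_0$ and
$t\in\{0,1/q,\dots,1\}$, where $q$ is a fixed integer with $E/q\le8\delta k$. They form a finite
chain from $\Id$ to $0$. Along this chain the quadratic form at $\xv_i$ falls from $E>8\xi k$ to
$0$ in steps of at most $8\delta k$. By the pigeonhole principle we can choose $\Hm$ in the chain,
and $\Gc$, such that
\begin{equation}
8(\xi-2\delta)k\le\|\uv_i\|^2\le8(\xi-\delta)k\qquad\text{for all }i\in\Gc .
\label{eq:split}
\end{equation}
For each $l$, the vector $\Pi_l\uv_i$ is either $\Pi_l\xv_i$ or $\uv_i$, and
$\|\uv_i\|^2/8\ge\kappa k$ by \eqref{eq:split}. So in both cases \eqref{eq:regular} holds for
$i\in\Gc$ with $\uv_i$ in place of $\xv_i$.

Write $\zv=\Hm^{1/2}\zv_1+(\Id-\Hm)^{1/2}\zv_2$ with independent standard Gaussian vectors
$\zv_1,\zv_2$. Then $\xv_i+\zv$ is a fixed linear function of $(\uv_i+\zv_1,\vv_i+\zv_2)$.

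\emph{Step 3: unfavourable noise for one message.}
For $i\in\Gc$ define
\[
B_i=\bigl\{\zv:\ |\langle\Pi_l\uv_i,\zv+\beta\uv_i\rangle|\le k^{2/3}\text{ for all }l\bigr\}.
\]
Further let
\[
p(\zv)=\frac KM\,|\{i\in\Gc:\zv\in B_i\}|,\qquad B_i'=B_i\cap\{\zv:p(\zv)\le e^{3\delta k}\}.
\]
Let $U$ be uniform on $\Gc$ and independent of $\zv_1$, and put $\tilde\zv=\zv_1-\beta\uv_U$. Each
$\langle\Pi_l\uv_U,\zv_1\rangle$ has variance $O(k)$, so $\PP(\tilde\zv\in B_U)\to1$.

To bound $p(\tilde\zv)$, fix $i\in\Gc$. Let $J$ be the smallest $l$ with
$|\langle\Pi_l\uv_i,\uv_U\rangle|\le1$, which exists because $\Pi_{l_0}=0$. For $l\ge1$, Markov's
inequality and \eqref{eq:op} give
\[
\PP(J=l)\le\EE\langle\Pi_{l-1}\Hm\xv_i,\xv_U\rangle^2\le\frac{M}{|\Gc|}E^2e^{-(l-1)\delta k}
=e^{-(l-1)\delta k+o(k)} .
\]
The final bound is trivially true for $l=0$. If $J=l$ and $\tilde\zv\in B_i$, then
\[
\langle\Pi_l\uv_i,\zv_1\rangle\le-\beta\|\Pi_l\uv_i\|^2+k^{2/3}+1 .
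\]
This event is independent of $U$. By the Chernoff bound with parameter $\beta$ and by
\eqref{eq:regular}, its probability is at most $e^{-(\kappa-(l+1)\delta)k+o(k)}$. Multiplying the
two bounds and summing over $l$ gives $\PP(\tilde\zv\in B_i)\le e^{-(\kappa-2\delta)k+o(k)}$.
Therefore $\EE p(\tilde\zv)\le e^{2\delta k+o(k)}$, and $\PP(\tilde\zv\in B_U')\to1$.

It follows that there is a set $\Gc'\subset\Gc$ with $|\Gc'|\ge c_0M$ such that
$\PP(\zv_1-\beta\uv_i\in B_i')\ge\frac12$ for all $i\in\Gc'$. Let $\varphi$ be the standard Gaussian
density. For $\zv\in B_i$ we have $\langle\uv_i,\zv\rangle=-\beta\|\uv_i\|^2+o(k)$, and so
\begin{equation}
\frac{\varphi(\zv)}{\varphi(\zv+\beta\uv_i)}=e^{-\beta^2\|\uv_i\|^2/2+o(k)},\qquad
\frac{\varphi(\zv)}{\varphi(\zv+\uv_i)}=e^{(1-2\beta)\|\uv_i\|^2/2+o(k)} .
\label{eq:ratios}
\end{equation}
The first identity gives
\begin{equation}
\PP(\zv_1\in B_i')\ge e^{-\beta^2\|\uv_i\|^2/2-o(k)}\qquad\text{for all }i\in\Gc' .
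\label{eq:weakprob}
\end{equation}

\emph{Step 4: reduction to one user.}
Call user $j$ \emph{weak} if $W_j\in\Gc'$ and $\zv_1\in B'_{W_j}$. Given $\zv_1$, the number $N$ of
weak users is binomial with mean at most $e^{3\delta k}$. Hence $N\le e^{4\delta k}$ w.o.p. Let
$\mathcal A$ be the event that some user is missed, so that $\PP(\mathcal A)\le KP_e$. By symmetry,
\begin{equation}
\PP(\mathcal A,\ \text{user 1 is weak})=\frac{\EE[N;\mathcal A]}{K}
\le e^{4\delta k}P_e+\text{negligible}.
\label{eq:reduce}
\end{equation}

It remains to bound the left side from below. With probability at least $\frac12$ there are at most
$K^2/M$ repetitions among $W_2,\dots,W_K$. Condition on such values of these messages. Define
$\Lc(\yv)$ as follows. If $g(\yv+\sum_{j\ge2}\xv_{W_j})$ contains all of $W_2,\dots,W_K$, then
$\Lc(\yv)$ consists of its other elements. Otherwise $\Lc(\yv)$ is empty. Then
\begin{equation}
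|\Lc(\yv)|\le1+\lfloor K^2/M\rfloor\le Me^{-\xi k+o(k)} .
\label{eq:list}
\end{equation}
The set $\Gc''=\Gc'\setminus\{W_2,\dots,W_K\}$ still has at least $c_0M$ elements. If
$W_1=i\in\Gc''$ and $i\notin\Lc(\xv_i+\zv)$, then $\mathcal A$ occurs. So the conditional
probability that $\mathcal A$ occurs and user~1 is weak is at least $X/M$, where
\[
X=\sum_{i\in\Gc''}\PP\bigl(\zv_1\in B_i',\ i\notin\Lc(\xv_i+\zv)\bigr).
\]

\emph{Step 5, case A.}
Here $\uv_i=\xv_i$ and $\zv_1=\zv$. By \eqref{eq:weakprob},
\[
\sum_{i\in\Gc''}\PP(\zv\in B_i')\ge Me^{-\beta^2E/2-o(k)} .
\]
By the second identity in \eqref{eq:ratios} and by \eqref{eq:list},
\[
\sum_{i\in\Gc''}\PP\bigl(\zv\in B_i',\ i\in\Lc(\xv_i+\zv)\bigr)
\le e^{(1-2\beta)E/2+o(k)}\int|\Lc(\yv)|\varphi(\yv)\,d\yv
\le Me^{-\beta^2E/2-\delta k+o(k)},
\]
where we used $(1-\beta)^2\En=\xi-\delta$. Subtracting gives $X/M\ge e^{-\beta^2\En k-o(k)}$. Since
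$\beta^2\En=(\sqrt\En-\sqrt{\xi-\delta})^2$, the theorem follows from \eqref{eq:reduce} as
$\delta\to0$.

\emph{Step 5, case B.}
Here $K^2/M\to0$, so $|\Lc|\le1$. For a value $\yv_1$ of the first output $\uv_{W_1}+\zv_1$, let
\[
\mathcal N(\yv_1)=\{i\in\Gc'':\yv_1-\uv_i\in B_i'\}.
\]
Let $e_i(\yv_1)$ be the probability that $i\notin\Lc$ when the two outputs are $\yv_1$ and
$\vv_i+\zv_2$. As $\beta=\frac12$, the second ratio in \eqref{eq:ratios} is $e^{o(k)}$. Together with
\eqref{eq:weakprob}, \eqref{eq:split} and $M=e^{\xi k+o(k)}$, this gives
\begin{equation}
X\ge e^{-o(k)}\int\sum_{i\in\mathcal N(\yv_1)}e_i(\yv_1)\,\varphi(\yv_1)\,d\yv_1,\qquad
\int|\mathcal N(\yv_1)|\,\varphi(\yv_1)\,d\yv_1\ge e^{\delta k-o(k)} .
\label{eq:sgb}
\end{equation}
For $i\in\Gc$ we have $\|\vv_i\|^2\le E_2:=E-8(\xi-2\delta)k$. Among any $m=\lceil k\rceil$ such
vectors the average squared distance is at most $2E_2m/(m-1)$, so some pair $i,i'$ is at most
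this far apart. Because $\Lc$ cannot contain both messages,
\[
e_i(\yv_1)+e_{i'}(\yv_1)\ge2Q\bigl(\|\vv_i-\vv_{i'}\|/2\bigr)\ge e^{-E_2/4-o(k)} .
\]
The set $\mathcal N(\yv_1)$ contains at least $|\mathcal N(\yv_1)|/m-1$ disjoint groups of size $m$.
Hence \eqref{eq:sgb} yields $X\ge e^{-E_2/4-o(k)}$, that is,
$X/M\ge e^{-(\En/2-\xi+4\delta)k-o(k)}$. The theorem again follows from \eqref{eq:reduce} as
$\delta\to0$.
\end{proof}

\section{Analysis of the Optimal Error Probability}
\label{sec:main}
The bounds of Sections~\ref{sec:decision} and \ref{sec:converse} match.

\begin{theorem}
\label{thm:main}
Consider the joint limit \eqref{eq:scaling} with
\[
S<\tfrac12\ln(1+\rho),\qquad\rho=\lim K\,\SNR .
\]
\begin{enumerate}
\item[(a)] Unless $\kappa=1$ and $\En>8$,
\[
\lim\frac{-\ln P_e^*}{\ln(M/K)}=F(\En,\kappa).
\]
\item[(b)] If $F(\En,\kappa)<\kappa$, then $P_e^*=(1+o(1))\epsilon^*$, where $\epsilon^*$ solves
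\[
Q^{-1}(\epsilon^*)+Q^{-1}\Bigl(\frac KM\Bigl(\epsilon^*+\frac{K}{2M}\Bigr)\Bigr)=\sqrt{n\,\SNR}.
\]
\item[(c)] The limits in (a) and (b) are attained by the one-section SPARCs of
Section~\ref{sec:coding}. If $\kappa>0$, their decoder uses $O(nM)$ arithmetic operations, which is
polynomial in $n$.
\end{enumerate}
If instead $S>\frac12\ln(1+\rho)$, then $P_e^*$ is bounded away from zero. \hfill$\square$
\end{theorem}
\begin{proof}
The lower bounds on $P_e^*$ are Theorems~\ref{thm:conv1} and \ref{thm:conv2}, together with
\eqref{eq:epsexp}. If $\kappa>1$ or $F<\kappa$, the upper bounds follow from
Theorem~\ref{thm:ach}(a) and \eqref{eq:epsexp}. Otherwise $\kappa\le1$ and
$\sqrt\En\ge\sqrt\kappa+\sqrt{1+\kappa}$. We then use Theorem~\ref{thm:ach}(b) with
$\lambda=\min\{1,\sqrt{\En/(1+\kappa)}-1\}$. The resulting exponent is
$(\sqrt\En-\sqrt{1+\kappa})^2$ for $\En\le4(1+\kappa)$ and $\En/2-1-\kappa$ for larger $\En$. This
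equals $F$ outside the excluded case.

The equation in (b) is \eqref{eq:tau}. For (c), each of the three decoding steps takes $O(nM)$
operations, and $M=K^{1+1/\kappa+o(1)}$. The last statement is the standard Fano bound for lists,
\[
K\bigl[(1-P_e)k-\ln2\bigr]\le\sum_jI(W_j;\yv)\le nC(K\,\SNR).\qedhere
\]
\end{proof}

\begin{remark}
In \cite{Fen2021} the number of sections, and with it $\ln M/\ln K$, tends to infinity. This
corresponds to $\kappa=0$. There $S$ is the usual sum-rate in nats and
$\En=(E_b/N_0)\log_2e$. Theorem~\ref{thm:main} sharpens the conclusion $P_e\to0$ of
\cite[Corollary~2]{Fen2021} to $P_e^*=M^{-F(\En,0)+o(1)}$, over the same range of rates and with no
conjecture. The function $F(\En,0)$ is the classical exponent of one user with unlimited bandwidth
\cite{Gal1968,Wyn1967}. Our code in this case is not the concatenated one, and its first decoding
step is an exhaustive search.

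The case $\kappa>0$ includes one section of size $M=K^\alpha$, with $\alpha=1+1/\kappa$. This case
is pointed out in \cite{Fen2021} as lying outside the analysis there. In our units, the AMP
threshold of \cite{Fen2021} is $S<\frac12(1-1/\En)$, which never exceeds half a nat. The
polynomial-time decoder of Theorem~\ref{thm:main} has the optimal exponent up to capacity.
\end{remark}

\begin{remark}
Apart from the linear branch, \eqref{eq:F} says that to first order
\[
\sqrt{E/2}=\sqrt{\ln(1/P_e^*)}+\sqrt{\ln(M/\ell)},\qquad \ell=\max\{1,\ KP_e^*,\ K^2/M\}.
\]
Each user therefore performs like a single user whose decoder may output $\ell$ candidates. The
extra places are those left free by lost and by repeated messages. The second source appears when
$M$ falls below $K^2$, which explains the jump of $F$ at $\kappa=1$ for $\En>8$. By a diagonal
argument, both one-sided limits of $F$ occur as exponents of sequences with $\kappa=1$. The exclusion
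in Theorem~\ref{thm:main}(a) is thus necessary.
\end{remark}

\begin{remark}
In \cite{Pol2017} a user whose message coincides with that of another user is also counted as an
error. This happens with probability $e^{-(1+o(1))k}$ for every code. Under that convention the
optimal exponent is $\min\{F,1\}$.
\end{remark}

\section{Summary and Outlook}
We have determined the reliability function of U-RA on the AWGN channel with a growing number of
users, and the exact asymptotic error probability when many messages are lost per frame. At a fixed
energy, neither depends on the sum-rate as long as it stays below capacity. For messages of
$O(\log K)$ bits, both are attained by a constant number of matched filter operations on a coupled
SPARC.

We have not determined the factor in front of the exponential when $F\ge\kappa$. Our results are
asymptotic, and the constants of the construction grow as the rate approaches capacity. It also
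remains open whether a concatenated code can attain $F(\En,0)$ for long messages with a decoding
time polynomial in the message length.

\appendices

\section{Proof of Lemma \ref{lem:coll}}
\label{app:coll}
Draw the messages one at a time, and let $R_j$ be the number of repetitions among the first $j$.
Message $j$ is a repetition with conditional probability $(j-1-R_{j-1})/M$. Summing gives (a).
As long as $R_{j-1}\le K^2/M$, this probability is at least $(j-1-K^2/M)_+/M$. These lower bounds
add up to $(1-o(1))K^2/(2M)$, because $K^2/M=o(K)$. Generating the repetitions from independent
uniform variables gives the coupling in (c).

For (b), first let $\kappa=0$. We have $\chi\le R(R+1)$ and $\PP(R\ge m)\le(K^2/M)^m$. Since
$K^2/M=e^{-(1-o(1))k}$ and $K\to\infty$, the probability that $R\ge K^{1/4}-1$ is negligible.

Now let $\kappa>0$. The variable $\chi$ counts ordered pairs of distinct users with equal messages.
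Expand $\chi^p$ as a sum over sequences of $p$ pairs. Given the earlier pairs, there are at most
$4p^2$ choices of the next pair that involve no new user. Each of the at most $K^2$ other choices
multiplies the probability by $1/M$. Hence $\EE\chi^p\le(K^2/M+4p^2)^p$, and for every fixed $p$
\[
\PP(\chi>K/k^4)\le\bigl(k^4(e^{-k}+4p^2/K)\bigr)^p\le e^{-p\omega k/2}.
\]
Since $p$ is arbitrary, this probability is negligible.

\section{Proof of Theorem \ref{thm:rough}}
\label{app:rough}
Choose $T$ such that $ST/(T-1)<C(\rho)$. Removing one fold multiplies both the blocklength and the
energy by $(T-1)/T$. It leaves $\rho$ unchanged and keeps the sum-rate below $C(\rho)$. We merge
equally numbered blocks of the remaining folds and rescale the columns. It then suffices to treat
\[
\yv=\sqrt E\Am\sv+\zv,
\]
with $\Gamma$ blocks of length $n_1$ and nonzero entries of variance $1/(wn_1)$. In this appendix
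$n=\Gamma n_1$, $E$, $S$ and $\En$ refer to this reduced system. We still have
$\rho=2S\En$ and $S<C(\rho)$.

\subsection{The case $\kappa=0$}
Take $\Lambda=w=1$. The argument is a union bound of the type used in \cite{Jos2012,Pol2017}.
Let $\hat\sv$ minimize $\|\yv-\sqrt E\Am\sv'\|$ over all non-negative integer vectors $\sv'$ with
$\|\sv'\|_1=K$ and $\chi(\sv')\le\sqrt K$. By Lemma~\ref{lem:coll} we may condition on a vector
$\sv$ in this set.

For a candidate $\sv'$, let $\dv^+$ and $\dv^-$ be the positive and negative parts of $\sv-\sv'$.
They have disjoint supports and the same $\ell_1$-norm $m=uK$. There are at most $2^K$ choices of
$\dv^+$. For given $m$ there are at most $(2eM/m)^m\le e^{mk+2K}$ choices of $\dv^-$.

Fix $u_0>0$ and put $\zeta=u_0(C(\rho)-S)/2$. The vector $\vv=\zv+\sqrt E\Am\dv^+$ has iid Gaussian
entries of variance at least $1+uKE/n$. By chi-square concentration and $2^K=e^{o(n)}$,
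\begin{equation}
\ln(\|\vv\|/\|\zv\|)\ge C(u\rho)-\zeta
\label{eq:ratio}
\end{equation}
holds for all $\dv^+$, except with probability $e^{-c_0n}$.

The vector $\hv=\sqrt E\Am\dv^-$ is isotropic Gaussian, say with variance $\sigma^2$, and is
independent of $(\vv,\zv)$. The candidate can be chosen only if $\|\vv-\hv\|\le\|\zv\|$. Put
$t=n/\|\zv\|^2$ and $x=1+t\sigma^2$. The Chernoff bound with parameter $t/2$ gives
\[
\PP\bigl(\|\vv-\hv\|\le\|\zv\|\ \big|\ \vv,\zv\bigr)
\le\exp\Bigl(-\frac n2\Bigl[\ln x+\frac{\|\vv\|^2}{x\|\zv\|^2}-1\Bigr]\Bigr)
\le\Bigl(\frac{\|\zv\|}{\|\vv\|}\Bigr)^n ,
\]
where the last step uses $y-1\ge\ln y$. By concavity, $C(u\rho)\ge uC(\rho)$. Hence the probability
that \eqref{eq:ratio} holds and a candidate with $u\ge u_0$ is chosen is at most
\[
K\exp\bigl(-n[u_0(C(\rho)-S)-\zeta-o(1)]\bigr)\le e^{-c_0n}.
\]
If $u<u_0$, then $\|\sv-\sv'\|^2\le2m+\chi(\sv)+\chi(\sv')\le2u_0K+2\sqrt K$. Since $n/k\to\infty$,
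we can let $u_0\to0$ slowly enough that the failure probability remains negligible.

\subsection{The case $\kappa>0$}
We have $\En\ln(1+\rho)/\rho=C(\rho)/S>1$. Choose $\rho'>\rho$ with $\En\ln(1+\rho')/\rho'>1$, and put
\[
b_l=\frac{1}{1+\rho'l/w},\qquad \bar b=\frac1w\sum_{l=1}^wb_l .
\]
As $w\to\infty$, $\bar b$ tends to $\ln(1+\rho')/\rho'$. Choose $w$ with $\En\bar b>1$, then
$\Lambda$ with $\rho\Gamma/\Lambda<\rho'$, and then $\zeta\in(0,\frac13)$ with
$(1-3\zeta)^2\En\bar b>1$. Let $\Bm_c$ be the diagonal matrix that equals $b_l/\bar b$ on block
$c+l-1$, for $1\le l\le w$, and is zero elsewhere.

The classes are decoded in the order $c=1,\dots,\Lambda$. A superscript ${<}c$ or ${\ge}c$
restricts a vector to the corresponding classes. For $i$ in class $c$, set $\hat s_i=1$ if
\begin{equation}
\av_i^\top\Bm_c\bigl(\yv/\sqrt E-\Am\hat\sv^{<c}\bigr)\ge1-2\zeta,
\label{eq:threshold}
\end{equation}
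and $\hat s_i=0$ otherwise. This takes $O(nM)$ operations in total.

Put $m=\lceil K/k^4\rceil$, which tends to infinity. By Lemma~\ref{lem:coll} and Hoeffding's
inequality, w.o.p. $\chi\le m$ and each class is chosen by at most $K/\Lambda+K^{2/3}$ users.
We condition on such messages.

\subsubsection{Perfect cancellation}
Let $\vv_c=\Am\sv^{\ge c}+\zv/\sqrt E$, and let $t_i=\av_i^\top\Bm_c\vv_c$ for $i$ in class $c$.
At most $l$ of the classes $c,c+1,\dots$ occupy block $c+l-1$. On that block the entries of
$\vv_c$ are therefore iid Gaussian with variance at most
\[
\frac1E\Bigl(1+(1+o(1))\frac lw\frac{\rho\Gamma}{\Lambda}\Bigr)\le\frac{1-c_0}{Eb_l}.
\]
For a set $\Tc$ of indices in class $c$, write $\av_\Tc=\sum_{i\in\Tc}\av_i$. If $s_i=1$ for all
$i\in\Tc$, the same variance bound holds for $\vv_c-\av_\Tc$, and this vector is independent of
$\av_\Tc$. There are at most $2^K$ such sets, including the empty one. By chi-square concentration,
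the following two statements hold for all of them, except with probability $e^{-c_0n}$:
\begin{itemize}
\item the mean square of $\vv_c-\av_\Tc$ on block $c+l-1$ is at most $1/(Eb_l)$ for all $l$;
\item $\av_\Tc^\top\Bm_c\av_\Tc\ge(1-\zeta/2)|\Tc|$.
\end{itemize}

Let $\vv$ be a fixed vector with these block mean squares, and let $\Tc$ be any set of $m$ indices
in class $c$. Then $\av_\Tc^\top\Bm_c\vv$ is centred Gaussian with variance at most $m/(E\bar b)$.
We use this in two ways.

If $s_i=0$ and $t_i\ge1-3\zeta$ for all $i\in\Tc$, then
$\av_\Tc^\top\Bm_c\vv_c\ge(1-3\zeta)m$, and $\av_\Tc$ is independent of $\vv_c$. The probability
that the two statements hold and such a set exists is at most
\[
\binom Mm e^{-m(1-3\zeta)^2E\bar b/2}\le\bigl(k^4e^{1+k-(1-3\zeta)^2E\bar b/2}\bigr)^m
\le e^{-c_0mk}.
\]
If $s_i=1$ and $t_i\le1-\zeta$ for all $i\in\Tc$, then the second statement implies
$\av_\Tc^\top\Bm_c(\vv_c-\av_\Tc)\le-\zeta m/2$. The corresponding probability is at most
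\[
\binom Km e^{-m\zeta^2E\bar b/8}\le\bigl(k^4e^{1-\zeta^2E\bar b/8}\bigr)^m\le e^{-c_0mk}.
\]
Both bounds are negligible. Thus w.o.p., in each class, all but $2m$ of the indices with $s_i\le1$
have $t_i$ on the correct side of the threshold by a margin greater than $\zeta$.

\subsubsection{Error propagation}
An $n\times K$ matrix with independent centred Gaussian entries of variance $O(1/n)$ has norm
$O(1+t/\sqrt n)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem~4.4.5]{Ver2018}. Since
$\binom MK=e^{O(n)}$, there is a constant $C_0$ such that w.o.p. every submatrix formed by at most
$K$ columns of $\Am$ has norm at most $C_0$.

We show by induction on $c$ that $\dv=\sv^{<c}-\hat\sv^{<c}$ satisfies $\|\dv\|^2=O(m)$. This is
trivial for $c=1$. If it holds for $c$, the integer vector $\dv$ has fewer than $K$ nonzero entries.
Hence $\hv=\Bm_c\Am\dv$ satisfies $\|\hv\|^2=O(m)$. The statistic in \eqref{eq:threshold} equals
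$t_i+\av_i^\top\hv$. Over any set of at most $K$ indices, the sum of $(\av_i^\top\hv)^2$ is at most
$C_0^2\|\hv\|^2=O(m)$. Since $m=o(K)$, only $O(m)$ indices have $|\av_i^\top\hv|>\zeta$.

It follows that only $O(m)$ indices of class $c$ with $s_i\le1$ are decided wrongly. The indices with
$s_i\ge2$ contribute at most $\sum_{i:s_i\ge2}s_i^2\le2\chi\le2m$ to the squared error. This
completes the induction step. The number of classes is constant, so
$\|\hat\sv-\sv\|^2=O(K/k^4)$ w.o.p.

\end{document}
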